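# Tight Quantum Query Bounds for Hermitian Chain Products of Well-Conditioned Real Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The quantum discriminant analysis algorithm of Cong and Duan rests on the Hermitian chain product, the state $GG^T/\mathrm{tr}(GG^T)$ for $G=F_1\cdots F_k$. The cost of preparing it is governed by the product $R$ of the condition numbers of the factors. It is nearly quadratic in $R$ in their algorithm, and linear with block encodings and amplitude amplification. We determine how far this can be improved for block-encoded real symmetric $N\times N$ factors. If $F_j$ has singular values in $[1/r_j,1]$, with $2\le r_j=O(1)$ and $R=\prod_j r_j$, the query complexity at constant error is

$$\min\Big\{R,\ \sup_{t=1,2,\dots}N^{\frac{t-1}{2t}}R^{\frac1{t+1}}\Big\}$$

up to factors polylogarithmic in $R$. This equals $\sqrt R$ for all $N\le R^{2/3}$, and passes through infinitely many power laws before reaching $R$ at $N=R^2$. The same bounds hold for estimating $\mathrm{tr}(GG^T)$ to within 10%, and the algorithm is gate efficient. For unbounded $r_j$, our upper and lower bounds differ by at most a further factor $\sqrt{\max_j r_j}$.

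## I. Introduction

Many quantum algorithms for data analysis need a product of matrices that are only available one at a time. In Fisher's linear discriminant analysis (LDA), the relevant product is $S_B^{1/2}S_W^{-1}S_B^{1/2}$, where $S_B$ and $S_W$ are the scatter matrices. Cong and Duan [1] prepared it as a density matrix by means of a general primitive, the Hermitian chain product, which handles any number of noncommuting factors.

The main expense of this primitive is postselection. The losses from the individual factors multiply, so the running time in [1] is nearly the square of the product $R$ of their condition numbers. Later work has reused the primitive [2], dequantized its application to LDA [3], and performed LDA without inverting $S_W$ [4]. For a general chain, multiplying block encodings [5] and amplifying the result costs $O(kR)$ queries. A recent circuit for matrix chains also has a signal that can decay exponentially with the chain length [6]. We know of no work that determines the optimal cost.

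In this paper we prove matching upper and lower bounds for block-encoded real symmetric factors of bounded condition number. Define

$$T(N,R)=\sup_{t=1,2,\dots}N^{\frac{t-1}{2t}}R^{\frac1{t+1}}.\tag{1}$$

At constant error, the query complexity is $\min\{R,T(N,R)\}$ up to polylogarithmic factors. Comparing consecutive terms in (1) gives the following regimes.

| Dimension $N=R^x$ | Queries |
|---|---|
| $x\le 2/3$ | $R^{1/2}$ |
| $2/3\le x\le 1$ | $N^{1/4}R^{1/3}$ |
| $1\le x\le 6/5$ | $N^{1/3}R^{1/4}$ |
| $\frac{2(t-1)}{t+1}\le x\le\frac{2t}{t+2}$ | $N^{\frac{t-1}{2t}}R^{\frac1{t+1}}$ |
| $x\ge2$ | $R$ |

Thus a bound that is polylogarithmic in $N$, like the one in [1], cannot have an exponent of $R$ below one. For every fixed $x<2$, however, amplitude amplification is polynomially suboptimal. In the same range the problem is polynomially harder than its commuting case, which is Gibbs state preparation and takes about $\sqrt N$ queries [5, 7].

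Our algorithm computes $G$ by a linear network with feedback, and then converts the network into a quantum circuit. The conversion adapts known ideas: the effective spectral gap lemma [8], transducers and their feedback networks [9, 10], and the instance-dependent linear system solvers of Li [11] and of Dalzell, Li and Su [12], who use the same averaging filter. Encoding a product in a linear system, possibly with rescaled intermediate states, is standard for differential equations [13, 14]. The network itself is inspired by variable-time search [15], and the lower bound uses the hybrid argument [16]. The new ingredients are the particular network and the hard instances, which meet at (1).

Section II fixes the problem and reviews the existing bounds. Section III gives the algorithm, and Section IV gives the lower bound and collects the tight cases. The appendices prove the conversion theorem and two extensions.

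## II. Review of the Hermitian Chain Product

### The problem

In [1] the factors are functions $f_j(A_j)$ of positive semidefinite matrices. We write $F_j$ for the factors, scaled to have norm at most one, and number them from the left. We take them to be real symmetric, as functions of scatter matrices are.

Let $N\ge4$, and suppose the singular values of $F_j$ lie in $[1/r_j,1]$ for known numbers $r_j\ge2$. Put

$$G=F_1\cdots F_k,\qquad \rho_G=\frac{GG^T}{\|G\|_F^2},\qquad R=\prod_{j}r_j,\qquad r=\max_j r_j .$$

Here $\|\cdot\|_F$ is the Frobenius norm, and $\|\cdot\|$ will denote the operator norm. For a matrix $Z$ let $|Z\rangle=\sum_{i,l}Z_{il}|i\rangle|l\rangle$. The state $|G\rangle/\|G\|_F$ purifies $\rho_G$.

A *block encoding* of $F_j$ is a unitary $\hat F_j$ with $(\langle0|\otimes I)\hat F_j(|0\rangle\otimes I)=F_j$. A *query* is a controlled use of one $\hat F_j$ or its inverse. Let $Q$ be the least number of queries that suffices to prepare $\rho_G$ within trace distance $1/10$, for all such factors and all their block encodings.

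The symbols $\tilde O$ and $\tilde\Theta$ hide factors polylogarithmic in $R$ and in the inverse error. Since $k\le\log_2R$, they also hide powers of $k$.

### Existing bounds

Cong and Duan apply the factors in turn to the maximally mixed state, using copies of the $A_j$. With $\kappa_j$ the condition number of $A_j$, their Theorem 1 states a running time of

$$O\Big(\frac{\log N}{\epsilon^3}\cdot\sum_j\kappa_j^2\cdot\frac{R^2}{r_k}\Big).$$

Block encodings allow the whole chain to be amplified. This takes $O(k\sqrt N/\|G\|_F)$ queries, which is $O(kR)$ because $\|G\|_F\ge\sqrt N/R$.

For bounded $r$, one can instead apply a linear system solver [17] to $G^{-1}/R$, at cost $\tilde O(R\|G\|_F)$. The cheaper of the two methods costs $\tilde O(N^{1/4}R^{1/2})$. We have not seen this combination stated, but it is the natural benchmark. At $N=R$ it gives $R^{3/4}$, while the optimum is $R^{7/12}$.

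## III. Quantum Algorithm for the Chain Product

### Assumptions and Initialization

We first assume that a number $g\ge\|G\|_F$ is known. Algorithm 1 will find a good one. For $0\le i\le j\le k$ write

$$S_{ij}=F_{i+1}\cdots F_j,\qquad L_j=S_{0j},\qquad R_j=r_1\cdots r_j,\qquad \Gamma=gR,$$

where empty products equal $I$ or $1$. Note that $\Gamma\ge\sqrt N$. In the factorization $G=L_iS_{ij}S_{jk}$, the smallest singular values of the outer factors are at least $1/R_i$ and $R_j/R$. Therefore

$$\|S_{ij}\|_F\le\min\{\sqrt N,\ \Gamma R_i/R_j\}.\tag{2}$$

### Approach

Suppose we build $G$ from $I$ by left multiplications. The step that applies $F_i$ acts on $S_{ik}$, and an error made there is later multiplied by $L_{i-1}$. Theorem 1 below charges this step $\|L_{i-1}\|\,\|S_{ik}\|_F/g$.

The charge is large only when a prefix has large singular values, and by (2) there can be few of those. We remove them with a filter $\Phi$ and write $G=\Phi G+PG$, where $P=I-\Phi$. We build the first term from the right. We build the second from the left, starting at $P$, which has small Frobenius norm. Since $P$ is itself made of prefixes, it can be built by the same method with a coarser filter.

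### Implementing a linear network

A *gate* is a map $O_e$ on $N\times N$ matrices of the form $Z\mapsto F_jZ$ or $Z\mapsto ZF_j$. A *network* with $m$ gates and output $X$ is a system of matrix equations

$$z_e=s_eI+\sum_fK_{ef}\,y_f,\qquad y_e=O_e(z_e),\qquad X=\sum_f o_f\,y_f,\tag{3}$$

whose scalar coefficients $s_e,K_{ef},o_f$ do not depend on the input. Feedback is allowed.

The network is *well posed* if it has a unique solution whenever the gate equations are perturbed to $y_e=O_e(z_e)+E_e$. The output then becomes $X+\sum_eU_e(E_e)$ for certain linear maps $U_e$. The *signal* of gate $e$ is the unperturbed value of $\|z_e\|_F$. Its *response* is the operator norm of $U_e$ with respect to the Frobenius norm.

**Theorem 1:** *Fix a network, positive numbers $u_e,v_e$, and $0<\eta<1$, and put $W=\sum_eu_ev_e$. There is a circuit making $O(k(1+W/\eta))$ queries with the following property. Let the $F_j$ be any block-encoded real symmetric matrices for which the network is well posed, $\|X\|_F\le1$, and each gate $e$ has response at most $u_e$ and signal at most $v_e$. Then the final state has two flagged branches, a reference branch of amplitude $\alpha$ and an output branch holding an unnormalized vector $|X'\rangle$, such that*

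$$\tfrac14\le\alpha\le1,\qquad\|X'-\alpha X\|_F\le\eta .$$

*The number of other two-qubit gates exceeds the query bound by a factor polynomial in $m$, in $\log(2+W/\eta)$, and in the number of qubits on which the oracles act.*

The proof is in Appendix A. We call $W$ the *cost* of the network. It remains to find a cheap network with output $G/g$.

### Constructing the filters

Our target cost is

$$T_+=\max_{1\le t\le k}N^{\frac{t-1}{2t}}(rR)^{\frac1{t+1}}\ \le\ \sqrt r\;T(N,R).\tag{4}$$

Plain left multiplication followed by division by $g$ has cost $k\sqrt N/g\le kR$. We use that network if $T_+\ge R$.

Assume from now on that $T_+<R$. Since $r\ge R^{1/k}$, the term $t=k$ gives $T_+\ge\sqrt N(R/\sqrt N)^{1/k}$. In particular $N<R^2$. Set

$$c=\frac{T_+}{\sqrt N},\qquad \beta=\frac{r\Gamma}{T_+},\qquad \mu_a=\frac1{gc^a},\qquad \sigma_{a,j}=\max\Big\{gc^a,\ \frac{\Gamma}{\beta^aR_j}\Big\}.$$

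Then $\beta c\ge1$ and $c^k\ge R/\sqrt N\ge\max\{1,1/g\}$. Let $d$ be the least positive integer with $gc^d\ge1$, so that $d\le k$.

The exponents in (4) enter through the following inequality. For $1\le t\le d-1$ we have $g<c^{-t}$, and hence

$$\beta^t\mu_{t-1}=\Big(\frac{rR}{T_+}\Big)^t\Big(\frac gc\Big)^{t-1}\le\frac{(rR)^tN^{(t^2-1)/2}}{T_+^{\,t^2+t-1}}\le T_+ .\tag{5}$$

The last step is the $t$-th term of (4) raised to the power $t(t+1)$.

Define block rows

$$B_0=\frac{L_k}{\sigma_{0,k}}=\frac Gg,\qquad B_a=\Big[\frac{L_1}{\sigma_{a,1}}\ \cdots\ \frac{L_k}{\sigma_{a,k}}\Big]\quad(1\le a<d),\qquad B_d=0,$$

and, for $1\le a\le d$, filters

$$\Phi_a=(I+B_aB_a^T)^{-1},\qquad P_a=I-\Phi_a=\Phi_aB_aB_a^T .$$

The matrices $B_0$, $\Phi_a$, $P_a$ and $\Phi_aB_a$ all have operator norm at most one. Using also (2), we get

$$\|B_a\|_F\le\sqrt k\,\beta^a,\qquad\|P_a\|_F\le\|B_a\|_F.\tag{6}$$

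The filters suppress every prefix:

$$\|\Phi_aL_j\|\le\sigma_{a,j}\qquad(1\le a\le d,\ \ 0\le j\le k).\tag{7}$$

For $a=d$ this holds because $\sigma_{d,j}\ge1$. For $a<d$ and $j\ge1$ it follows from $\|\Phi_aB_a\|\le1$. For $a<d$ and $j=0$, Eq. (5) gives $\beta^a\le T_+gc^{a-1}<T_+/c=\sqrt N\le\Gamma$, so $\sigma_{a,0}\ge1$.

### The network and its cost

Put $Y_d=0$. For $a=d-1,\dots,0$, stage $a$ of the network is

$$\begin{aligned}
C_a&=B_a,\\
Z_a&=C_a-B_{a+1}(B_{a+1}^TZ_a),\\
X_a&=Z_a+Y_{a+1}B_a,\\
Y_a&=(X_a-Y_aB_a)B_a^T\qquad(\text{only if }a\ge1).
\end{aligned}\tag{8}$$

The output is $X_0$, and terms containing $B_d$ or $Y_d$ are omitted.

In the first line, block $j$ is built from $I$ by left multiplication with $F_j,\dots,F_1$, followed by division by $\sigma_{a,j}$. Every other product with some $B_a$ or $B_a^T$ is also evaluated block by block, by applying $j$ gates on the indicated side and then dividing by $\sigma_{a,j}$. This puts (8) in the form (3), with $O(k^3)$ gates per stage and $m=O(k^4)$ in total.

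The only feedback is in the second and fourth lines. Solving these lines inverts $I+B_{a+1}B_{a+1}^T$ and $I+B_aB_a^T$, so the network is well posed. Downward induction gives

$$Z_a=\Phi_{a+1}B_a,\qquad X_a=B_a,\qquad Y_a=P_a.$$

In particular $X_0=G/g$.

*Errors do not grow between stages.* For $a\ge1$, a change $E$ in $X_a$ changes $Y_a$ by $EB_a^T\Phi_a$. A change $E$ in $Y_{a+1}$ changes $Y_a$ by $EB_aB_a^T\Phi_a=EP_a$. A change $E$ in $Y_1$ changes $X_0$ by $EB_0$. All three maps are contractions, and stage $a\ge1$ feeds later stages only through $Y_a$. The response of a gate in stage $a$ is therefore at most its effect on $X_a$ or, for the fourth line, on $Y_a$.

*Gates in the first line.* Consider the gate that applies $F_i$ in block $j$. Its signal $\|S_{ij}\|_F$ is bounded by (2). A perturbation $E$ of this gate changes block $j$ of $X_a$ by $\Phi_{a+1}L_{i-1}E/\sigma_{a,j}$. By (7), its response is at most

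$$\frac{\sigma_{a+1,i-1}}{\sigma_{a,j}}\le\max\Big\{c,\ \frac{R_j}{\beta R_{i-1}}\Big\}.$$

The product of this bound and (2) is at most $\max\{c\sqrt N,\ r_i\Gamma/\beta\}\le T_+$.

*The remaining gates.* Inside a product with $B_a$ or $B_a^T$, the signal of a gate is at most the Frobenius norm of the operand. Perturbing the gate by $E$ adds a term of norm at most $\mu_a\|E\|_F$ to the product, because $1/\sigma_{a,j}\le\mu_a$. That term reaches $X_a$ or $Y_a$ through the contraction listed below. The signal bounds follow from (6).

| Product | Operand | Contraction | Signal bound | Response bound |
|---|---|---|---|---|
| $B_{a+1}^T(\cdot)$ | $\Phi_{a+1}B_a$ | $\Phi_{a+1}B_{a+1}$ on the left | $\sqrt k\beta^a$ | $\mu_{a+1}$ |
| $B_{a+1}(\cdot)$ | $B_{a+1}^T\Phi_{a+1}B_a$ | $\Phi_{a+1}$ on the left | $\sqrt k\beta^a$ | $\mu_{a+1}$ |
| $Y_{a+1}B_a$ | $P_{a+1}$ | identity | $\sqrt k\beta^{a+1}$ | $\mu_a$ |
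| $Y_aB_a$ | $P_a$ | $B_a^T\Phi_a$ on the right | $\sqrt k\beta^a$ | $\mu_a$ |
| $(\cdot)B_a^T$ | $\Phi_aB_a$ | $\Phi_a$ on the right | $\sqrt k\beta^a$ | $\mu_a$ |

The first three rows occur only for $a\le d-2$. There $\beta c\ge1$ and (5) give $\beta^a\mu_{a+1}\le\beta^{a+1}\mu_a\le T_+$. The last two rows occur only for $1\le a\le d-1$. There $c\ge1$ and (5) give $\beta^a\mu_a\le\beta^a\mu_{a-1}\le T_+$.

Every gate thus contributes at most $\sqrt k\,T_+$, and all the bounds used depend only on $N$, $g$ and the $r_j$. We conclude that

$$W=O(k^{9/2}\,T_+).\tag{9}$$

> **Algorithm 1: Hermitian Chain Product**
>
> *Step 1:* Set $g=\sqrt N$, so that $g\ge\|G\|_F$.
>
> *Step 2:* Apply Theorem 1 to the network for $G/g$ with $\eta=1/1000$. Measure the flags in repeated runs. From the two branch frequencies, estimate $\|X'\|_F/\alpha$ to within $1/200$, and call the result $\xi$.
>
> *Step 3:* If $\xi\le0.49$ and $g\ge2\sqrt N/R$, halve $g$ and return to Step 2. Otherwise report $(g\xi)^2$ as the estimate of $\mathrm{tr}(GG^T)$.
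>
> *Step 4:* Apply Theorem 1 with $\eta=\epsilon/20$ until the output branch is observed, making at most $O(\log(1/\epsilon))$ attempts. Return the first register of $|X'\rangle$.

### Algorithmic Complexity

Step 2 is executed $O(\log R)$ times. Since $\alpha\ge1/4$, using $O(\log(\log R/\epsilon))$ runs each time makes all the estimates accurate except with probability $\epsilon/4$. In that event $\xi$ is within $0.01$ of $\|G\|_F/g$, so each halving preserves $g\ge\|G\|_F$. At termination $\|G\|_F/g\ge0.48$, and the reported trace is correct to within 10%.

In Step 4 we then have $\|\alpha X\|_F\ge0.12$. For $\epsilon\le1/10$, the output branch has probability at least $0.01$, so all attempts fail with probability at most $\epsilon/4$. The normalized output is within trace distance $\eta/0.12<\epsilon/2$ of $|G\rangle/\|G\|_F$. Together with (9), this proves the upper bound.

**Theorem 2:** *In the setting of Section II, for $0<\epsilon\le1/10$, Algorithm 1 prepares $\rho_G$ within trace distance $\epsilon$. It also estimates $\mathrm{tr}(GG^T)$ to within 10% with probability at least $1-\epsilon$. It makes*

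$$\tilde O\big(\min\{R,T_+\}/\epsilon\big)$$

*queries, where $T_+\le\sqrt r\,T(N,R)$ is given by (4). Its gate count obeys the same bound up to a polynomial in the number of qubits on which the oracles act.*

## IV. Lower Bound for the Chain Product

### The hybrid argument

We compare one reference input with $n$ marked inputs. Suppose the oracles of the $i$-th marked input, and their inverses, differ from the reference ones by operators of norm at most $\Delta$ supported on the range of a projector $\Pi^{(i)}$. Suppose also that these projectors are mutually orthogonal.

Defer all measurements. For a $q$-query algorithm, let $\chi_l$ be the state before query $l$ on the reference input, and let $\chi$ and $\chi^{(i)}$ be the final states. Replacing the queries one at a time [16] gives

$$\sum_i\|\chi^{(i)}-\chi\|\le\Delta\sum_{l=1}^q\sum_i\|\Pi^{(i)}\chi_l\|\le q\Delta\sqrt n .$$

In both constructions below, marking moves $\rho_G$ by at least $1/4$ in trace distance and multiplies $\mathrm{tr}(GG^T)$ by at least $3/2$. Preparing the state within $1/10$, or estimating the trace to within 10% with probability $2/3$, then forces $\|\chi^{(i)}-\chi\|\ge1/20$. Hence

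$$q\ge\frac{\sqrt n}{20\Delta}.\tag{10}$$

We use the self-inverse block encodings

$$\hat F=\begin{pmatrix}F&\sqrt{I-F^2}\\ \sqrt{I-F^2}&-F\end{pmatrix}.\tag{11}$$

Moving one eigenvalue of $F$ by $\delta$ within $[0,3/4]$ changes $\hat F$ by at most $2\delta$, and only on the corresponding eigenvector.

### A commuting instance

The first construction is ordinary search. Take $n=\lfloor N/b\rfloor$ disjoint cells of $b=\lceil N/R^2\rceil$ coordinates each. The reference input is $F_j=I/r_j$. A marked input has every $F_j$ equal to the identity on one cell.

Let $p=b/N$, so that $R^{-2}\le p\le1/2$. Marking multiplies the trace by $pR^2+1-p\ge3/2$. It raises the weight of the cell in $\rho_G$ from $p$ to

$$\frac{pR^2}{pR^2+1-p}\ge\max\Big\{\frac12,\ \frac{4p}{1+3p}\Big\}\ge p+\frac14 .$$

With $\Delta=2$, Eq. (10) gives

$$q=\Omega(\min\{R,\sqrt N\}).\tag{12}$$

### A noncommuting instance

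The second construction makes the marked cell much harder to recognize. Choose $t$ of the $k$ positions and call them *links*. They divide the other positions into consecutive *runs* $0,\dots,t$, some possibly empty. Let $\ell_a$ be the product of the $r_j$ in run $a$. Put $\ell=\max_a\ell_a$ and

$$H_t=N^{\frac{t-1}{2t}}(R/\ell)^{1/t}.$$

Assume for now that $N\ge2(t+1)$ and $H_t\ge16\sqrt N$.

Take $n=\lfloor N/(t+1)\rfloor\ge2$ cells, each with basis $e_0,\dots,e_t$. On every cell, the reference input is

$$F_j=\begin{cases}r_j^{-1}I+(1-r_j^{-1})\,e_ae_a^T&\text{if $j$ is in run }a,\\ r_j^{-1}I&\text{if $j$ is a link.}\end{cases}$$

On any leftover coordinates, $F_j=r_j^{-1}I$. Each run preserves one direction, which all the other runs shrink. The product on a cell is $\mathrm{diag}(\ell_0,\dots,\ell_t)/R$, so $\|G\|_F\le\sqrt N\,\ell/R$.

To mark a cell, add

$$\frac\delta2(e_{a-1}+e_a)(e_{a-1}+e_a)^T,\qquad \delta=\frac{2^{1+1/t}\sqrt N}{H_t}\le\frac14,$$

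to the link between runs $a-1$ and $a$ on that cell, for each $a=1,\dots,t$. In each link, one eigenvalue moves from $1/r_j$ to $1/r_j+\delta\le3/4$. The marked input is therefore admissible, and $\Delta\le2\delta$.

All entries of all factors are nonnegative, so an entry of the product is at least the weight of any one path contributing to it. Take the path that stays at $e_a$ throughout run $a$ and advances at each link. It shows that, on the marked cell,

$$e_0^TGe_t\ge(\delta/2)^t=2\sqrt N\,\ell/R .$$

The marked cell thus contributes at least four times the entire trace of the reference input. Its weight in $\rho_G$ rises from at most $1/2$ to at least $4/5$. Eq. (10) gives $q\ge\sqrt n/(40\delta)=\Omega(H_t/\sqrt{t+1})$.

### Query Complexity

We now choose the links and remove the two assumptions. For $a=1,\dots,t$, make the first $j$ with $R_j\ge R^{a/(t+1)}$ a link. If some of these coincide, add arbitrary further links until there are $t$. Then $\ell\le R^{1/(t+1)}$, so $H_t$ is at least the $t$-th term of (1). We claim that

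$$q=\Omega\big(k^{-1/2}\min\{R,H_t\}\big)\qquad(1\le t\le k).\tag{13}$$

Under the two assumptions, this was just proved. If $H_t<16\sqrt N$, it follows from (12). Since $N\ge4$, these cases cover $t=1$, where they give $q=\Omega(\sqrt R)$. In the remaining case, $N<2(t+1)$ and $t\ge2$. Then $H_t\le\sqrt{NR}\le\sqrt{2(k+1)R}$, and (13) follows from the bound for $t=1$.

It remains to consider the terms of (1) with $t>k$. If $N\le R^2$, each is at most

$$\sqrt N\,(R/\sqrt N)^{1/t}\le\sqrt N\,(R/\sqrt N)^{1/k}=H_k .$$

If $N\ge R^2$, Eq. (12) already gives $\Omega(R)$. This proves the lower bound.

**Theorem 3:** *For all $k\ge1$, $N\ge4$ and $r_1,\dots,r_k\ge2$,*

$$Q=\Omega\big(k^{-1/2}\min\{R,T(N,R)\}\big),$$

*even for positive definite factors. The same bound holds for estimating $\mathrm{tr}(GG^T)$ to within 10% with probability $2/3$.*

Theorems 2 and 3 give part (a) of the next theorem. Part (b) treats the chain length used in LDA. Part (c) treats the matrix functions used there, with oracles for the $A_j$ themselves. Both are proved in Appendix B.

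**Theorem 4:** *Consider state preparation or trace estimation at the accuracies of Theorem 3, with $N\ge4$.*

*(a) If $r=O(1)$, the query complexity is $\tilde\Theta(\min\{R,T(N,R)\})$.*

*(b) If $k=2$ and $r_1=r_2=r$, with $r\ge2$ arbitrary, it is $\tilde\Theta(\min\{r^2,\,rN^{1/4}\})$.*

*(c) Fix a constant $\kappa\ge4$ and any choice of functions $f_j(x)=x^{\pm1/2}$. Let $G=f_1(A_1)\cdots f_k(A_k)$, where the $A_j$ are real symmetric with spectrum in $[1/(2\kappa),1/2]$, and put $R=\kappa^{k/2}$. With block encodings of the $A_j$, the query complexity is $\tilde\Theta(\min\{R,T(N,R)\})$. The lower bound for state preparation also holds if the oracles are instead unitaries that prepare purifications of $A_j/\mathrm{tr}A_j$, with controlled and inverse calls allowed.*

## V. Discussion

For block-encoded real factors of bounded condition number, we have determined how far the Hermitian chain product can be improved. The exponent of $R$, which is close to two in [1], falls to one in general and to one half when $N\le R^{2/3}$. The $t$-th intermediate regime comes from $t$ small perturbations that together open a path through the chain. Larger dimensions favor longer paths, which is why infinitely many regimes appear.

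These bounds concern the chain product itself, and do not limit LDA algorithms that avoid it. Our upper bounds need block encodings. If only purifications of the trace-normalized matrices are available, we prove only the lower bound.

Three questions remain open. The first is to close the gap of at most $\sqrt r$ for all chains with large $r_j$. The second is whether the factor $1/\epsilon$ in Theorem 2 can be made polylogarithmic. The third concerns complex Hermitian factors. Section III applies to them, with adjoints in place of transposes, if block encodings of their complex conjugates are also supplied for the right multiplications. We do not know whether the conjugates are necessary.

## Appendix A: Proof of Theorem 1

Since $F_j$ is symmetric, $|F_jZ\rangle=(F_j\otimes I)|Z\rangle$ and $|ZF_j\rangle=(I\otimes F_j)|Z\rangle$. Each gate $O_e$ therefore has a one-query block encoding $\hat O_e$ on $\mathcal H=\mathcal A\otimes\mathbb C^N\otimes\mathbb C^N$, where $\mathcal A$ is the oracle ancilla.

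We work in $\mathbb C^{2m+2}\otimes\mathcal H$ and write its vectors as $(p_{\rm ref},p_{\rm out},(\zeta_e),(\omega_e))$. Put $w_e=\sqrt{u_e/(v_eW)}$.

**Two subspaces.** Let $\mathcal V_1$ consist of the vectors with $\omega_e=\hat O_e\zeta_e$ for all $e$. Let $\mathcal V_2$ consist of the vectors

$$\Big(\frac{\alpha|0\rangle|I\rangle}{\sqrt N},\ \ |0\rangle|X'\rangle,\ \ \big(w_e|0\rangle|z'_e\rangle\big),\ \ \big(w_e|0\rangle|y'_e\rangle+h_e\big)\Big),\tag{14}$$

where the scalar $\alpha$ and the matrices $y'_e$ are arbitrary, each $h_e$ is any vector with no component on ancilla state $|0\rangle$, and

$$z'_e=\alpha s_eI+\sum_fK_{ef}y'_f,\qquad X'=\sum_fo_fy'_f .$$

Let $\Pi_1,\Pi_2$ be the orthogonal projectors onto these subspaces, and let $J_i=2\Pi_i-I$.

The solution of (3) gives a vector

$$\psi=\Big(\frac{|0\rangle|I\rangle}{\sqrt N},\ \ |0\rangle|X\rangle,\ \ \big(w_e|0\rangle|z_e\rangle\big),\ \ \big(w_e\hat O_e|0\rangle|z_e\rangle\big)\Big)\in\mathcal V_1\cap\mathcal V_2 .$$

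Its squared norm is at most $2+2\sum_ew_e^2v_e^2=4$.

**The error map.** Define

$$D\big(p_{\rm ref},p_{\rm out},(\zeta_e),(\omega_e)\big)=\sum_ew_e^{-1}\,U_e\Big((\langle0|\otimes I)(\omega_e-\hat O_e\zeta_e)\Big).$$

Then $D\Pi_1=0$. By the Cauchy–Schwarz inequality, $\|D\|^2\le2\sum_eu_e^2/w_e^2=2W^2$.

The matrices in (14) solve the network with source $\alpha I$ and perturbations $E_e=y'_e-O_e(z'_e)$. By well-posedness and linearity, $D$ maps the vector (14) to

$$\sum_eU_e(E_e)=X'-\alpha X.\tag{15}$$

**Filtering.** Let $n=\lceil\sqrt2\,W/\eta\rceil$ and define

$$V=J_1J_2,\qquad\Lambda=\frac1n\sum_{l=0}^{n-1}V^l,\qquad M=\Pi_2\Lambda\Lambda^\dagger\Pi_2 .$$

From $DJ_1=-D$ we get $D\Pi_2=D(I-V)/2$. The sum then telescopes to $D\Pi_2\Lambda=D(I-V^n)/(2n)$, so $\|DM\|\le\|D\|/n\le\eta$.

Apply $M$ to the unit vector $\phi=(|0\rangle|I\rangle/\sqrt N,0,0,0)$. The result lies in $\mathcal V_2$, so it has the form (14). Eq. (15) gives $\|X'-\alpha X\|_F\le\eta$. Moreover $0\preceq M\preceq I$ and $M\psi=\psi$, so

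$$1\ge\alpha=\langle\phi|M|\phi\rangle\ge\frac{|\langle\phi|\psi\rangle|^2}{\|\psi\|^2}\ge\frac14 .$$

**The circuit.** The operators $\Lambda$, $\Lambda^\dagger$ and $\Pi_2=(I+J_2)/2$ are averages of unitaries. Hence $M$ has an exact block encoding that uses $O(n)$ controlled reflections. The circuit applies it to $\phi$. The two flagged branches are the first two components of $M\phi$.

The reflection $J_1$ fixes the first two components and maps $(\zeta_e,\omega_e)$ to $(\hat O_e^\dagger\omega_e,\hat O_e\zeta_e)$. It needs one controlled call to each $\hat F_j$ and each $\hat F_j^\dagger$, together with controlled swaps of the two matrix registers.

The reflection $J_2$ needs no queries. Split $\mathcal H$ into three sectors: the span of $|0\rangle|I\rangle$, the vectors $|0\rangle|Z\rangle$ with $\mathrm{tr}Z=0$, and the vectors with ancilla orthogonal to $|0\rangle$. The space $\mathcal V_2$ is the direct sum, over these sectors, of a known subspace of $\mathbb C^{2m+2}$ tensored with the sector. To apply $J_2$, compute the sector label, apply the corresponding reflection on $\mathbb C^{2m+2}$, and uncompute the label. This gives the stated query and gate counts. ∎

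## Appendix B: Proof of Theorem 4(b) and (c)

**Part (b).** The lower bound is (13) with $t=k=2$, where $\ell=1$ and $H_2=rN^{1/4}$.

For the upper bound, plain multiplication suffices if $N\ge r^4$. Otherwise use (8) with $T_+$ replaced by $T_2=rN^{1/4}$, and keep only the block $F_1/\sigma_{1,1}$ of $B_1$. Now $c=r/N^{1/4}\ge1$ and $gc^2\ge1$, so $d\le2$.

The analysis of the first line of (8) uses (7) only for $j\le1$. These cases still hold, because $\sigma_{1,0}\ge\Gamma/\beta=T_2/r\ge1$. Each gate in the first line therefore contributes at most $T_2$. If $d=1$ there are no other gates.

Let $d=2$. The gates in the two feedback loops have signal at most $\sqrt N$, since their operands are $N\times N$ contractions. Their response is at most $\mu_1\le c$, so each contributes at most $T_2$.

Two gates remain, namely those computing $P_1F_1F_2/g$. By (2), $\|F_1\|_F$ and $\|F_2\|_F$ are at most $gr$. The first gate has signal $\|P_1\|_F\le\|F_1\|_F/(gc)\le r/c$ and response $\|F_2\|/g\le r$, so it contributes at most $r^2/c=T_2$. The second has signal at most $gr$ and response $1/g$, so it contributes at most $r$. Thus $W=O(T_2)$, and Algorithm 1 applies unchanged.

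**Part (c).** Put $F_j=(2A_j)^{1/2}$ or $F_j=(2\kappa A_j)^{-1/2}$, according to $f_j$. This changes $G$ only by a known scalar. Both maps are bi-Lipschitz bijections from $[1/(2\kappa),1/2]$ to $[\kappa^{-1/2},1]$, so $r_j=\sqrt\kappa$. All constants below may depend on $\kappa$.

For the lower bound, pull the instances of Section IV back through these maps and encode the $A_j$ as in (11). In the noncommuting instance, marking moves one eigenvalue of each link by $O(\delta)$ within $[0,1/2]$, so $\Delta=O(\delta)$. In the commuting instance we still have $\Delta\le2$. The proof of Theorem 3 goes through.

For purified access, let the oracles prepare $|A_j^{1/2}\rangle/\|A_j^{1/2}\|_F$, where $\|A_j^{1/2}\|_F=\Theta(\sqrt N)$. Marking moves this real unit vector by $O(\delta/\sqrt N)$ in the noncommuting instance and by $O(\sqrt{b/N})$ in the commuting one. Take the marked oracle to be the reference oracle followed by the rotation between the two vectors in the plane they span. The oracles then differ by the same order in operator norm. Eq. (10) with a single marked input gives $\Omega(\sqrt N/\delta)$ and $\Omega(\sqrt{N/b})$ respectively, which is all that the proof of Theorem 3 needs.

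For the upper bound we use two results of [5]. First, for $0<\tau\le1/2$ there is a real polynomial of definite parity and degree $O(\kappa\log(1/\tau))$ that is bounded by one on $[-1,1]$ and lies within $\tau$ of $\frac12(2\kappa x)^{-1/2}$ on $[1/(2\kappa),1]$. Second, any real polynomial of definite parity that is bounded by one on $[-1,1]$ can be applied to a block-encoded Hermitian matrix, with a number of queries linear in its degree. Multiplying the first polynomial by $x$ handles the exponent $+1/2$.

With $O(\log R)$ queries we can therefore block encode $\tilde F_j/\gamma_j$, where $\gamma_j=O(1)$ is known and $\tilde F_j$ is real symmetric with

$$\|\tilde F_j\|\le1,\qquad\|\tilde F_j-F_j\|\le\frac1{1000\,kR}.$$

These factors satisfy the assumptions of Section II with $\tilde r_j=O(1)$ and $\tilde R\le2R$. By telescoping, their product satisfies $\|\tilde G-G\|_F\le\sqrt N/(1000R)\le\|G\|_F/1000$.

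Build the network for $\tilde G$ using the gates $\tilde F_j/\gamma_j$, and absorb each $\gamma_j$ into the coefficients of (3). This leaves every signal unchanged and multiplies every response by $O(1)$. Algorithm 1 with $\epsilon=1/20$ now gives the claimed bound. Its trace estimate has relative error at most $(1+1/48)^2-1<5\%$, which leaves room for replacing $G$ by $\tilde G$. ∎
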